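# Optimal Use of a Learned Surrogate Marker: The Minimax Loss of Power under a Monotone Link

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate marker $S$ can replace a primary outcome $Y$ only after an earlier study has shown how $Y$ depends on $S$. Wang, Parast, Tian and Cai (2022) measure the resulting gain by the relative power of a test based on a population transformation of $S$. We determine how much of this power can be realized when the transformation is learned from $n$ earlier patients and the type I error must be controlled for the primary outcome.

Our main setting has a bounded outcome and one bounded marker. The marker densities are bounded, and in the earlier study also bounded away from zero. The regression of $Y$ on $S$, called the link, is nondecreasing and carries over to the future trial, where treatment has no harmful direct effect. We assume no smoothness and no ordering of the marker distributions.

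For all sufficiently large $n$, and every future trial with $N\ge n$ patients per arm, we construct a test of level $\alpha$. When the link is nondegenerate and treatment changes the marker density by $O(N^{-1/2})$ in $L^2$, its power is at most $O(n^{-5/12})$ below that of an oracle who knows the link. No valid test has a worst-case loss of smaller order. For $d$ markers and a link of Hölder smoothness $d/4<\beta<d$, the sharp order is $n^{-(4\beta-d)/(4\beta+2d)}$.

## 1 Introduction

A trial that measures a surrogate marker in place of the primary outcome can finish sooner and may need fewer patients. Its conclusion, however, is still meant to concern the primary outcome. The connection between the two comes from an earlier study, which is often much smaller than the trial it supports. It is therefore important to know how much power such a study can deliver without inflating the chance of approving an ineffective treatment.

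Following Prentice (1989), much work has quantified the proportion of a treatment effect that a marker explains, often assuming that the outcome is monotonically related to the marker (Wang and Taylor, 2002; Parast, McDermott and Tian, 2016). Wang, Parast, Tian and Cai (2022) moved the emphasis to power. They derived a transformation $g_{\rm opt}(S)$, defined its relative power (RP) against the primary outcome, and used RP to size a Phase 3 trial from Phase 2 data. Their power formula treats the transformation as known. Tests that borrow a regression from an earlier study were developed by Parast, Cai and Tian (2019), Parast and Bartroff (2024) and Knowlton and Parast (2025). These plug in the fitted regression, and reach the primary-outcome null through ordering conditions or consistency of the fit. The surrogate index literature accounts for estimation of the regression when the two samples grow proportionally (Athey et al., 2019; Chen and Ritzwoller, 2023). Recent work addresses other uncertainties, including variation of the regression across studies (Hsiao and Parast, 2026) and dependence between potential outcomes (Liu et al., 2026). We know of no earlier result giving the order of the power that a uniformly valid test must lose by learning the regression.

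The difficulty is that a treatment can raise the marker in some patients and lower it in others. Crossing distributions of this kind are one source of the surrogate paradox (VanderWeele, 2013). Such a treatment may have no effect on the outcome and yet have a small effect on the fitted transformation, which a large Phase 3 trial will detect.

In this paper we allow such treatments and find the minimax loss of power. For one marker with a monotone link, under the boundedness and transport conditions of Section 2.1, it has order $n^{-5/12}$ for every $N\ge n$, with no logarithmic gap. The optimal test uses the Phase 3 markers to measure how strongly treatment acts at the fine scales that Phase 2 could not resolve, and adjusts its critical value accordingly. We also obtain the sharp order for a range of Hölder classes. These results show that monotone links are strictly more costly than Lipschitz links, although both are estimated at the same $L^2$ rate.

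Several ingredients are borrowed. Comparing efficient procedures at second order goes back to Hodges and Lehmann (1970). Allowing for worst-case bias is standard in honest inference (Armstrong and Kolesár, 2020). Quadratic statistics were used to assess an unknown error by Robins and van der Vaart (2006) and Liu, Mukherjee and Robins (2020). We bracket a monotone function by neighboring averages, as in Dümbgen (2003), and refine partitions in the manner of Birman and Solomjak (1967). The lower bounds use the mixture method of Ingster and Suslina (2003).

## 2 Learning a Transformation and Testing with It

### 2.1 Setting, Notation, and Conditions

Phase 2 supplies $n$ independent copies of $(S,Y)$, for example from its control arm. The marker has density $p$, and the link is $m(s)=E(Y\mid S=s)$. An independent Phase 3 trial records only markers. In arm $a\in\{0,1\}$ these are independent draws $S_{a1},\dots,S_{aN}$ from a density $f_a$. With $Y^{(a)}$ and $S^{(a)}$ denoting the Phase 3 potential outcomes and markers, the target is $\Delta=E\{Y^{(1)}-Y^{(0)}\}$. We assume:

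- **(C1)** $Y\in[0,1]$ and $S\in[0,1]^d$. For a known $M>1$, we have $1/M\le p\le M$ and $f_0,f_1\le M$.
- **(C2)** In Phase 3, $E\{Y^{(1)}\mid S^{(1)}=s\}\ge m(s)\ge E\{Y^{(0)}\mid S^{(0)}=s\}$.
- **(C3)** $m$ belongs to a known class $\mathcal M$.

Until Section 4, $d=1$ and $\mathcal M$ consists of all nondecreasing functions from $[0,1]$ to $[0,1]$. Condition (C2) holds if the control-arm regression is transportable and treatment has no harmful direct effect. The marker distributions may differ between the studies.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2([0,1]^d)$. For a transformation $g$, let
$$
\Delta_g=\langle g,f_1-f_0\rangle,\qquad \sigma_g^2=\operatorname{var}_{f_1}g(S)+\operatorname{var}_{f_0}g(S),\qquad h=\sqrt N\,(f_1-f_0).
$$
Condition (C2) gives $\Delta\ge\Delta_m$ and permits equality. Fix $\alpha\in(0,1/2)$. A test therefore has level $\alpha$ for $H_0:\Delta\le0$ exactly when it rejects with probability at most $\alpha$ at every configuration with $\Delta_m\le0$. We call such a test, possibly randomized, *valid*.

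Let $z=\Phi^{-1}(1-\alpha)$. The benchmark is
$$
\mathcal P_m(N)=\Phi\big(\sqrt N\,\Delta_m/\sigma_m-z\big),
$$
the normal approximation to the power of an oracle who compares the arm means of $m(S)$. When (C2) holds with equality, $g_{\rm opt}=m$ (Wang et al., 2022, Remark 2), and $\mathcal P_m(N)$ is the numerator of RP at one-sided level $\alpha$.

### 2.2 Treating the Fitted Transformation as Fixed

For a transformation $\hat g$ computed from Phase 2, let $\hat\Delta_{\hat g}$ be the difference between its two Phase 3 sample means. Let $\hat\sigma^2$ be the sum of its two empirical variances.

**Proposition 1.** *Fix $n$ and any rule producing a bounded $\hat g$. There is a configuration satisfying (C1)–(C3), with $\Delta=0$, at which*
$$
\liminf_{N\to\infty}P\big(\sqrt N\,\hat\Delta_{\hat g}>z\hat\sigma\big)\ge\tfrac12P(\hat g\text{ is not almost everywhere constant}).
$$

The proof is in Appendix E. Without an ordering condition on $f_0$ and $f_1$, a better choice of transformation cannot repair the usual test. The critical value must change.

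### 2.3 Estimating the Transformation and Its Uncertainty

Split Phase 2 into parts $\mathscr D_1,\mathscr D_2,\mathscr D_3$ of nearly equal size. Divide $[0,1]$ into $\lceil n^{1/3}\rceil$ equal intervals, said to have depth $0$. Halving an interval increases its depth by one.

For an interval $I$ of any depth, let $\nu_I=n|I|$, and let $I^-$ and $I^+$ be its left and right neighbors of the same length. Define
$$
u_I=\sqrt{\nu_I}\,\{E(Y\mid S\in I^+)-E(Y\mid S\in I^-)\},
$$
reading the conditional mean as $0$ to the left of $[0,1]$ and as $1$ to its right. By monotonicity, $m$ varies by at most $u_I/\sqrt{\nu_I}$ on $I$. Let $\hat u_I$ and $\tilde u_I$ be the versions of $u_I$ computed from sample averages in $\mathscr D_1$ and $\mathscr D_2$. An empty average inside $[0,1]$ is set to $1/2$.

**Step 1.** Starting at depth $0$, halve an interval of depth $t$ whenever $\hat u_I>t+2$. Since $\hat u_I\le\sqrt{\nu_I}$, this stops at a partition $\mathcal I$. For $n\ge8$, all its intervals have $\nu_I\ge2$.

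**Step 2.** Cut each $I\in\mathcal I$ into $K_I=\lceil\nu_I^{3/8}\rceil$ equal cells. On each cell, let $\hat g$ be the average outcome in $\mathscr D_3$.

**Step 3.** Let $\Pi_{I,j}$ be the orthogonal projection onto functions that vanish outside $I$ and are constant on each of its $2^jK_I$ equal subintervals. With $w_I=1+|\tilde u_I|$, put
$$
H_I=\sum_{j\ge0}2^{-3j/4}\Pi_{I,j},\qquad Q=n^{-1/2}\sum_{I\in\mathcal I}w_IH_I,\qquad b=n^{-1/2}\Big(1+\sum_{I\in\mathcal I}\frac{w_I}{K_I}\Big).
$$
The kernel of $\Pi_{I,j}$ is $2^jK_I/|I|$ when its arguments share a subinterval, and zero otherwise. Thus $Q(s,s')$ is a finite sum whenever $s\ne s'$.

### 2.4 Testing in the Future Trial

We show in Appendix B that the error $\sqrt N(\Delta_{\hat g}-\Delta_m)$ is controlled by $b+V$, where $V=\langle h,Qh\rangle$. The quantity $V$ can be estimated without Phase 3 outcomes.

Take $N$ even; dropping one patient per arm changes the benchmark by only $O(1/N)$. Given Phase 2, an unbiased estimator of $V$ is
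$$
\hat V=\frac4N\sum_{i\le N/2<j}\{Q(S_{1i},S_{1j})-Q(S_{1i},S_{0j})-Q(S_{0i},S_{1j})+Q(S_{0i},S_{0j})\}.
$$
Let $\kappa=\|Q\|_{\rm op}+\|Q\|_{\rm HS}^2$, in terms of the operator and Hilbert–Schmidt norms, and let $\varepsilon_N=\sqrt{(\log N)/N}$. Choose $\sigma_0>0$, the smallest value of $\sigma_m$ at which power is sought. For a constant $\lambda$, define
$$
\hat\Delta_{\rm low}=\hat\Delta_{\hat g}-N^{-1/2}\{z\hat\sigma+\lambda(b+\hat V)+\lambda^3(\kappa+\varepsilon_N)\}\tag{1}
$$
if $\hat\sigma\ge\sigma_0/2$, and $\hat\Delta_{\rm low}=-1$ otherwise. We reject $H_0$ when $\hat\Delta_{\rm low}>0$.

**Remark 1.** The statistic $\hat V$ can be negative and is deliberately left untruncated. Its fluctuations then affect power through their variance, which is of smaller order than their standard deviation.

## 3 Evaluating the Loss of Power

### 3.1 The Minimax Loss

**Theorem 1.** *Assume (C1)–(C3), with one marker and a nondecreasing link. There are constants $\lambda,C,n_0$, depending only on $(\alpha,M,\sigma_0)$, such that the following hold for all $N\ge n\ge n_0$.*

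*(a) At every configuration, $P(\hat\Delta_{\rm low}\le\Delta_m)\ge1-\alpha$. Hence $\hat\Delta_{\rm low}$ is a lower confidence bound for $\Delta$, and the test is valid.*

*(b) At every configuration with $\sigma_m\ge\sigma_0$,*
$$
P(\hat\Delta_{\rm low}>0)\ge\mathcal P_m(N)-C\,(1+N\|f_1-f_0\|^2)\,n^{-5/12}.
$$

To compare all valid tests, fix $R>0$. Let $\mathcal A$ be the set of configurations with $\Delta_m>0$, $\sigma_m\ge\sigma_0$ and $\|f_1-f_0\|\le R/\sqrt N$. The minimax loss of power is
$$
\mathcal L(n,N)=\inf_{\phi\text{ valid}}\ \sup_{\mathcal A}\ \{\mathcal P_m(N)-E\phi\}.
$$

**Theorem 2.** *In the setting of Theorem 1, let $0<\sigma_0\le1/5$ and $R>0$. There are positive constants $c,C,n_0$, depending only on $(\alpha,M,\sigma_0,R)$, such that*
$$
c\,n^{-5/12}\le\mathcal L(n,N)\le C\,n^{-5/12}\qquad\text{for all }N\ge n\ge n_0.
$$
*The lower bound holds even if $Y$ is binary, $p$ is known to be uniform, and (C2) holds with equality.*

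Theorem 1 is proved in Appendices A and B. The lower bound is proved in Appendix C.

**Remark 2.** The exponent can be read from the construction. Phase 2 resolves about $n^{1/3}$ steps of a monotone link. Cutting each step into $K$ cells costs about $K/n$ in added variance and $n^{-1/2}/K$ in protection against bias. These balance at $K=n^{1/4}$, for a total of $n^{1/3}n^{-3/4}=n^{-5/12}$. The lower bound hides a jump in each step, together with a treatment that moves a few patients from just above the jump to just below it.

**Remark 3.** The order $n^{-5/12}$ is the price of validity for the primary outcome. Suppose level $\alpha$ is required only when $f_1=f_0$. Then (1), with $Q=0$, $b=0$ and $K_I=\lceil\nu_I^{1/3}\rceil$, loses only $O(n^{-4/9})$ on $\mathcal A$. This is shown at the end of Appendix B.

### 3.2 Using the Result to Size a Future Trial

Suppose (C2) holds with equality, and let $\sigma_Y^2$ be the sum of the outcome variances in the two arms. Setting RP equal to one replaces a primary-outcome trial with $\bar N$ patients per arm by a surrogate trial with $N_0=\bar N\sigma_m^2/\sigma_Y^2$ per arm.

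Assume that $N_0\ge n$ and that the configuration belongs to $\mathcal A$ at $N_0$. Assume also that the planned power lies in a fixed compact subset of $(\alpha,1)$. Multiplying $N_0$ by $1+x$, for $0\le x\le1$, raises $\mathcal P_m$ by an amount of order $x$. For large $n$, Theorem 1 therefore gives the planned power with
$$
N=\Big\lceil\bar N\,\frac{\sigma_m^2}{\sigma_Y^2}\,(1+C'n^{-5/12})\Big\rceil
$$
for a suitable constant $C'$. Conversely, by Theorem 2, for every valid test there is an alternative at which the oracle matches it using a fraction $1-c'n^{-5/12}$ of the patients. The saving predicted by RP is thus attainable to first order, and the worst-case surcharge for learning the link has exact order $n^{-5/12}$.

## 4 Smooth Links and Multiple Markers

Let $\mathcal H(\beta,L)$ contain the links $m:[0,1]^d\to[0,1]$ whose partial derivatives of order $r=\lceil\beta\rceil-1$ are $(\beta-r)$-Hölder with constant $L$.

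**Theorem 3.** *Assume (C1)–(C3) with $\mathcal M=\mathcal H(\beta,L)$ and $d/4<\beta\le d$. Let $N\ge n$, and let $N\ge n\log n$ if $\beta=d$. With $(\hat g,Q,b)$ as in Appendix D, Theorem 1 holds with $n^{-5/12}$ replaced by*
$$
n^{-(4\beta-d)/(4\beta+2d)}.
$$
*If $\sigma_0$ is sufficiently small in terms of $(\beta,d,L)$, Theorem 2 holds with the same replacement. The constants now also depend on $(\beta,d,L)$.*

For one marker and a Lipschitz link the loss has order $n^{-1/2}$, provided $N\ge n\log n$. Monotone and Lipschitz regressions share the $L^2$ estimation rate $n^{-1/3}$, so that rate does not determine the loss of power.

With three or more markers, monotonicity alone is not enough.

**Proposition 2.** *Let $d\ge3$, and let $\mathcal M$ contain all links that are nondecreasing in each coordinate. Fix $n$. Take $Y$ binary, $p=1$, $m(s)=1/4+\sum_is_i/(2d)$ and $f_a=1+h_a/\sqrt N$, where the $h_a$ are fixed, bounded and integrate to zero. Along these configurations, every sequence of valid tests satisfies $\limsup_{N\to\infty}E\phi_N\le\alpha$.*

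The proof is in Appendix E.

## 5 Discussion

Under (C1)–(C3), a learned monotone surrogate can approach the power predicted by RP while controlling the error rate for the primary outcome. The size of the earlier study sets the loss, however large the later trial is.

The results have limitations. Condition (C2) cannot be checked from Phase 3 markers, and our test does not protect against a harmful direct effect. The constant $\lambda$ supplied by the proof is conservative, and we report no numerical studies, so practical use would require calibration. The guarantee in Theorem 1(b) is uninformative once $N\|f_1-f_0\|^2$ reaches order $n^{5/12}$, where the quadratic correction can outweigh the signal. We have not determined exact constants, the sharp order for $\beta>d$, or the case of two markers under monotonicity alone.

# Supplementary Materials

Throughout, $c$ and $C$ are positive constants that depend only on the fixed parameters and may change from line to line. We write $\bar\Phi=1-\Phi$ and $x_\pm=\max(\pm x,0)$.

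## A Coverage and Power in the Future Trial

Consider any $(\hat g,Q,b)$ computed from Phase 2, where $b\ge0$ and $Q$ is a symmetric, positive semidefinite Hilbert–Schmidt operator. Suppose that the following hold uniformly over the model, for some rate $\rho$.

- **(B1)** $|\hat g|\le C$ and $E(b+\kappa+\|\hat g-m\|^2)\le C\rho$.
- **(B2)** There is a part $\mathscr D_1$ of the data, possibly empty, with the following property. For every nonrandom $h\in L^2$, with $V=\langle h,Qh\rangle$, there are a function $\tau$ of $\mathscr D_1$ and a variable $W\ge0$ such that
$$
0<\tau\le b+V,\qquad E(W^2\mid\mathscr D_1)\le C,\qquad|\langle\hat g-m,h\rangle|\le C(b+V)+\tau W.
$$

Since $V\le\kappa\|h\|^2$, these conditions imply
$$
E|\langle\hat g-m,h\rangle|\le C(1+\|h\|^2)\rho.\tag{2}
$$
Also, by Hoeffding's inequality, conditionally on Phase 2,
$$
P(|\hat\sigma^2-\sigma_{\hat g}^2|>C\varepsilon_N)\le1/N.\tag{3}
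$$

We use the following Berry–Esseen bound (Chen and Shao, 2001). If the $X_i$ are independent and centered, with total variance one, then
$$
\sup_x\Big|P\Big(\sum_iX_i\le x\Big)-\Phi(x)\Big|\le4.1\sum_iE\min(X_i^2,|X_i|^3).\tag{4}
$$

**Lemma A.1.** *Condition on Phase 2, write $g=\hat g$, and suppose $\sigma_g\ge\sigma_0/4$. For $\lambda\ge1$, let*
$$
T=\sqrt N(\hat\Delta_g-\Delta_g)-\lambda(\hat V-V),\qquad\eta=\varepsilon_N+\lambda^2\kappa+\lambda\sqrt{\kappa V}.
$$
*With constants that do not depend on $\lambda$,*
$$
\sup_x|P(T>z\hat\sigma+x)-\bar\Phi(z+x/\sigma_g)|\le C\eta,\qquad ET^2\le C(1+\eta^2).
$$

*Proof.* For $\varphi\in L^2$, let
$$
U_1(\varphi)=2N^{-1/2}\sum_{i\le N/2}\{\varphi(S_{1i})-\varphi(S_{0i})-\Delta_\varphi\},
$$
and define $U_2$ from the other half of the sample. These are independent, with variance $2\sigma_\varphi^2\le4M\|\varphi\|^2$. Writing $(QU_2)(s)=U_2\{Q(s,\cdot)\}$, we have
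$$
T=U_1(g/2-\lambda Qh-\lambda QU_2)+U_2(g/2-\lambda Qh).\tag{5}
$$
The function $g^*=\sum_a(g-\langle g,f_a\rangle)f_a$ is bounded, and
$$
\|Qh\|^2\le\kappa V,\qquad E\|QU_2\|^2\le4M\kappa,\qquad E|\langle g^*,QU_2\rangle|=E|U_2(Qg^*)|\le C\kappa.\tag{6}
$$
The bound on $ET^2$ follows from (5) and (6).

For fixed $\varphi$, the variance of $U_1(g/2+\varphi)$ is $\sigma_g^2/2+2\langle g^*,\varphi\rangle+2\sigma_\varphi^2$. Apply (4), together with $\min\{(x+y)^2,|x+y|^3\}\le8|x|^3+4y^2$. The Kolmogorov distance between $U_1(g/2+\varphi)$ and $N(0,\sigma_g^2/2)$ is then at most
$$
C\{N^{-1/2}+|\langle g^*,\varphi\rangle|+\|\varphi\|^2\}.\tag{7}
$$
Indeed, the variance is bounded away from zero when the braces are small, and the bound is trivial otherwise.

We may assume $\eta\le1$. Apply (7) to the first term of (5), conditionally on the second half of the sample. By (6), replacing that term with an independent $N(0,\sigma_g^2/2)$ variable changes the distribution function of $T$ by at most $C\eta$. Applying (7) to the second term shows that $T$ is within $C\eta$ of $N(0,\sigma_g^2)$. Finally, (3) allows us to replace $\hat\sigma$ by $\sigma_g$. ∎

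**Lemma A.2.** *Under (B1) and (B2), if the constant $\lambda$ and the sample size $N$ are sufficiently large, then $P(\hat\Delta_{\rm low}>\Delta_m)\le\alpha$. If also $\sigma_m\ge\sigma_0$, then*
$$
P(\hat\Delta_{\rm low}>0)\ge\mathcal P_m(N)-C\{(1+\|h\|^2)\rho+\varepsilon_N\}.
$$

*Proof.* Put
$$
e=\langle\hat g-m,h\rangle,\qquad x=\tfrac\lambda2(b+V)-e,\qquad r=\tfrac\lambda2(b+V)+\lambda^3(\kappa+\varepsilon_N).
$$
Then $\eta\le3r/\lambda$. Noncoverage is the event $\{\hat\sigma\ge\sigma_0/2,\ T>z\hat\sigma+x+r\}$. We claim that, for large $\lambda$, its probability given Phase 2 is at most
$$
\alpha-c\min(x_+,1)+C\min(x_-,1),\tag{8}
$$
with $c\le\alpha/2$ and $C\ge1$ independent of $\lambda$.

If $\sigma_{\hat g}<\sigma_0/4$, the probability is at most $1/N\le\alpha/2$ by (3). Otherwise it suffices to bound it by $\bar\Phi(z+x/\sigma_{\hat g})$ for $|x|\le1$. Larger values of $x$ follow by monotonicity, and (8) is trivial for $x<-1$.

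If $r\le\sqrt\lambda$, Lemma A.1 gives the bound
$$
\bar\Phi(z+x/\sigma_{\hat g})-c\min(r,1)+Cr/\lambda.
$$
This suffices because $r/\lambda\le\min(r,1)/\sqrt\lambda$. If $r>\sqrt\lambda\ge2$, noncoverage implies $T>r/2$. By Chebyshev's inequality its probability is at most $C/\lambda$, which is below $\bar\Phi(z+4/\sigma_0)$ for large $\lambda$. This proves (8).

For large $\lambda$, (B2) gives $x\ge(\lambda/4-W)\tau$. Consequently,
$$
\begin{aligned}
E\{\min(x_+,1)\mid\mathscr D_1\}&\ge\min(\tau,1)\,P(W\le\lambda/4-1\mid\mathscr D_1)\ge\tfrac12\min(\tau,1),\\
E\{\min(x_-,1)\mid\mathscr D_1\}&\le\min(\tau,1)\,E\{W1(W>\lambda/4)\mid\mathscr D_1\}\le C\lambda^{-1}\min(\tau,1).
\end{aligned}
$$
The expectation of (8) is therefore at most $\alpha$ for large $\lambda$. Fix such a $\lambda$.

Rejection is the event $\{\hat\sigma\ge\sigma_0/2,\ T>z\hat\sigma+x+r-\sqrt N\Delta_m\}$. Its probability given Phase 2 is at least
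$$
\mathcal P_m(N)-C\{|e|+b+V+\kappa+\varepsilon_N+|\sigma_{\hat g}^2-\sigma_m^2|\}.\tag{9}
$$
When $\sigma_{\hat g}\ge3\sigma_0/4$, this follows from Lemma A.1, (3) and $\sup_y|y|\Phi'(y-z)<\infty$. Otherwise the last term makes (9) trivial.

Define $m^*$ from $m$ as $g^*$ was defined from $g$. Then
$$
\sigma_{\hat g}^2-\sigma_m^2=2\langle\hat g-m,m^*\rangle+\sigma^2_{\hat g-m}.
$$
Since $m^*$ is bounded and nonrandom, (2) and (B1) give $E|\sigma_{\hat g}^2-\sigma_m^2|\le C\rho$. Taking expectations in (9) completes the proof. ∎

## B Proof of Theorem 1

**Lemma B.1.** *Let $\Pi_0,\Pi_1,\dots$ be orthogonal projections with increasing ranges and $\operatorname{rank}\Pi_j\le CK2^{jd}$. For $\beta>d/4$, let $H=\sum_{j\ge0}2^{-(\beta+d/4)j}\Pi_j$. Then $\|H\|_{\rm op}\le C$ and $\|H\|_{\rm HS}^2\le CK$. Suppose further that $g=\Pi_0g$, $\|g-m\|\le B$, and $\|m-\Pi_jm\|\le B2^{-j\beta}$ for all $j$. Then, for every $h$,*
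$$
|\langle g-m,h\rangle|\le CB\langle h,Hh\rangle^{1/2}.
$$

*Proof.* The norm bounds follow from the triangle inequality and $\sum_j2^{-(\beta-d/4)j}<\infty$. Next,
$$
g-m=\Pi_0(g-m)-\sum_{j\ge1}(\Pi_j-\Pi_{j-1})m.
$$
The $j$th term lies in the range of $\Pi_j$ and has norm at most $CB2^{-j\beta}$. Hence $|\langle g-m,h\rangle|\le CB\sum_j2^{-j\beta}\|\Pi_jh\|$, and the Cauchy–Schwarz inequality applies. ∎

We now verify (B1) and (B2) with $\rho=n^{-5/12}$. Since $\varepsilon_N\le C\rho$ for $N\ge n$, Lemma A.2 then gives Theorem 1.

**The partition.** For each fixed interval $I$,
$$
P(|\hat u_I-u_I|>x)\le Ce^{-cx^2},\tag{10}
$$
and likewise for $\tilde u_I$. To see this, note that each neighbor of $I$ inside $[0,1]$ contains at least $c\nu_I$ observations, except with probability $e^{-c\nu_I}$. Hoeffding's inequality applies given that count. Only $x\le2\sqrt{\nu_I}$ needs to be considered, so the exceptional probability is absorbed.

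Call $I$ *heavy* if $u_I>1$. Over all intervals of depth $t$, the nonnegative numbers $u_I/\sqrt{\nu_I}$ telescope to a sum of at most $2$. There are thus at most $2n^{1/3}2^{-t/2}$ heavy intervals of that depth. Each of the other $O(n^{1/3}2^t)$ intervals is split with probability at most $Ce^{-c(t+1)^2}$. The expected number of splits at depth $t$ is therefore $O(n^{1/3}2^{-t/2})$. The same bound follows for the expected number of members of $\mathcal I$ at depth $t$.

The weight $w_I$ is independent of $\mathcal I$, and $Ew_I^4\le C(1+u_I)^4$. For a heavy interval, (10) gives $(1+u_I)^4P(\hat u_I\le t+2)\le C(1+t)^4$. Treating heavy and other intervals separately, we obtain
$$
E\sum_{I\in\mathcal I\text{ of depth }t}w_I^4\le C(1+t)^4\,2^{-t/2}n^{1/3}.\tag{11}
$$

A member of $\mathcal I$ of depth $t$ has $K_I\asymp n^{1/4}2^{-3t/8}$. The operators $H_I$ act on disjoint intervals and have the form in Lemma B.1, with $d=1$ and $\beta=1/2$. Summing (11) over $t$ gives
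$$
\begin{aligned}
Eb&\le Cn^{-1/2}\Big\{1+n^{1/12}\sum_t(1+t)^42^{-t/8}\Big\}\le C\rho,\\
E\|Q\|_{\rm HS}^2&\le Cn^{-1}E\sum_Iw_I^2K_I\le C\rho,\\
E\|Q\|_{\rm op}&\le Cn^{-1/2}\Big(E\sum_Iw_I^4\Big)^{1/4}\le C\rho.
\end{aligned}
$$

**The noise in $\hat g$.** Let $\bar g$ be the mean of $\hat g$ given $\mathscr D_1$ and the markers in $\mathscr D_3$. Under this conditioning, the errors $\hat g-\bar g$ in different cells are independent and centered. A binomial count $X$ satisfies $E\{1(X>0)/X\}\le2/EX$. Hence
$$
E\{\langle\hat g-\bar g,h\rangle^2\mid\mathscr D_1\}\le\frac Cn\sum_I\|\Pi_{I,0}h\|^2,\qquad E\{\|\hat g-\bar g\|^2\mid\mathscr D_1\}\le\frac Cn\sum_IK_I.\tag{12}
$$

**The bias in $\hat g$.** Let $Z_I$ count the empty cells in $I$. Then
$$
E(\nu_IZ_I\mid\mathscr D_1)\le\nu_IK_Ie^{-c\nu_I/K_I}\le C.
$$
On a nonempty cell, $\bar g$ lies between the infimum and supremum of $m$. The oscillations of $m$ over any subdivision of $I$ sum to at most $u_I/\sqrt{\nu_I}$. With $B_I^2=(u_I^2+\nu_IZ_I)/(nK_I)$, it follows that
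$$
\|(\bar g-m)1_I\|\le B_I,\qquad\|m1_I-\Pi_{I,j}m\|\le B_I2^{-j/2}.\tag{13}
$$
By (10), $u_I^2\le CEw_I^2$. Thus (11)–(13) give $E\|\hat g-m\|^2\le C\rho$, which completes (B1).

For (B2), put
$$
\tau_I=n^{-1/2}\{K_I^{-1}+\langle h,H_Ih\rangle\},\qquad\tau=n^{-1/2}+\sum_I\tau_I.
$$
Then $b+V=n^{-1/2}+\sum_Iw_I\tau_I\ge\tau$. Lemma B.1, (13) and the arithmetic–geometric mean inequality give
$$
|\langle\bar g-m,h\rangle|\le C\sum_I\big(u_I+\sqrt{\nu_IZ_I}\big)\tau_I.
$$
Since $u_I\le w_I+|\tilde u_I-u_I|$, the last inequality in (B2) holds with
$$
\tau W=|\langle\hat g-\bar g,h\rangle|+C\sum_I\big(|\tilde u_I-u_I|+\sqrt{\nu_IZ_I}\big)\tau_I.
$$
By (12), the first term has conditional second moment at most $Cn^{-1/2}\sum_I\tau_I\le C\tau^2$. Minkowski's inequality gives the same bound for the sum. Hence $E(W^2\mid\mathscr D_1)\le C$. ∎

**Proof of Remark 3.** With $K_I=\lceil\nu_I^{1/3}\rceil$, (11)–(13) give $E\|\bar g-m\|^2\le Cn^{-8/9}$ and $E\|\hat g-m\|^2\le Cn^{-4/9}$. Together with (12), the first bound gives $E|\langle\hat g-m,h\rangle|\le C\|h\|n^{-4/9}$ for every fixed $h$. Inequalities (8) and (9) require only that $\hat g$ be bounded. The power claim follows from (9), and the level claim follows from (8) with $x=0$. ∎

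## C The Lower Bound in Theorem 2

### C.1 A General Reduction

Let $\rho$ be a fixed negative power of $n$. For each $n$, take disjoint cubes $J\subset[0,1]^d$, called blocks, of common volume $\ell$ with $n\ell\ge n^c$. Let $v$ be constant on each block, with $\int v=0$, $\int v^2=1$ and $|v|\le C$. Let $\theta=(\theta_J)$ have independent coordinates. Suppose that links $m_\theta\in\mathcal M$ and functions $\psi_\theta$ satisfy the following, uniformly in $\theta$.

- **(L1)** On $J$, both functions depend only on $\theta_J$. Off the blocks, $\psi_\theta=0$ and $m_\theta$ does not depend on $\theta$.
- **(L2)** For each block, $\int_J\psi_\theta=0$, $\int_J\psi_\theta^2\le1$ and $\int_Jm_\theta\psi_\theta\le0$. Also $\sup|\psi_\theta|=o(\sqrt n)$ and $\int m_\theta\psi_\theta\le-c_0\rho$ for a constant $c_0>0$.
- **(L3)** Under the uniform law, $\operatorname{corr}(m_\theta,v)\ge1-o(\rho)$ and $\liminf_n2\operatorname{var}(m_\theta)>\sigma_0^2$.
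- **(L4)** Let $X_J$ consist of $\lceil2n\ell\rceil$ pairs, independent given $\theta$, with $S$ uniform on $J$ and $Y\sim\text{Bernoulli}\{m_\theta(S)\}$. Draw $\theta_J,\theta_J'$ independently from the posterior given $X_J$, and put $\Gamma_J=\int_J\psi_\theta\psi_{\theta'}$. Then $\sum_JE(\Gamma_J+\Gamma_J^2)\le C\rho$.

Note that $E\Gamma_J=E\|E(\psi_\theta1_J\mid X_J)\|^2\ge0$.

**Lemma C.1.** *Under (L1)–(L4), $\mathcal L(n,N)\ge c\rho-CN^{-1/2}$ for all large $n$ and all $N\ge n$.*

*Proof.* **The two hypotheses.** Take $p=1$, binary outcomes, and equality in (C2). Let $\mu=R/\sqrt2$ and $\mu_0=\epsilon c_0\rho/2$, where $\epsilon\in(0,1]$ will be a small constant. Under both hypotheses, draw $\theta$ from its prior and use the link $m_\theta$. The densities are
$$
\begin{aligned}
\text{alternative:}&\quad f_0=1-\frac{\mu v}{\sqrt{2N}},&f_1&=1+\frac{\mu v}{\sqrt{2N}};\\
\text{null:}&\quad f_0=1-\frac{\mu_0v}{\sqrt{2N}},&f_1&=\Big(1+\frac{\mu_0v}{\sqrt{2N}}\Big)\Big(1+\frac{\epsilon\psi_\theta}{\sqrt N}\Big).
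\end{aligned}
$$
They integrate to one and tend uniformly to one, so (C1) holds for large $n$.

Under the null, $\sqrt N\Delta_{m_\theta}\le\mu_0-\epsilon c_0\rho/2=0$ for every $\theta$. Under the alternative, $\sigma_{m_\theta}^2=2\operatorname{var}(m_\theta)-\Delta_{m_\theta}^2/2$. By (L3), every alternative configuration lies in $\mathcal A$ and satisfies
$$
\mathcal P_{m_\theta}(N)\ge\Phi(\mu-z)-o(\rho).\tag{14}
$$

**A product experiment.** Label each Phase 3 patient by the block containing the marker, or by the marker itself if it lies in no block. For each block, generate two lists. The first is $X_J$. The second contains $\lceil4N\ell\rceil$ draws from $f_1$ conditioned on $J$.

The original data can be rebuilt by assigning successive list entries to the Phase 2 patients and the treated Phase 3 patients in each block. All remaining randomness has the same law under both hypotheses. A list runs out with probability at most $2ne^{-cn\ell}=o(\rho)$. Up to this error, any test is a randomized function of the labels and the lists. Under each hypothesis, the labels are independent of the lists.

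Let $G_0$ and $G_1$ be the null and alternative laws of the lists, averaged over $\theta$. Both are products over blocks. Conditioning on $X_J$ shows that the chi-square divergence of the null factor from the alternative factor is
$$
E\Big(1+\frac{\epsilon^2\Gamma_J}{N\ell}\Big)^{\lceil4N\ell\rceil}-1\le C\epsilon^2E(\Gamma_J+\Gamma_J^2).
$$
Here we used $1+x\le e^x$, $|\Gamma_J|\le1$ and $E\Gamma_J\ge0$. Squared Hellinger distance is at most the chi-square divergence and is subadditive over products. Therefore
$$
D^2:=\int\big(\sqrt{dG_0}-\sqrt{dG_1}\big)^2\le C\epsilon^2\rho.\tag{15}
$$

**The labels.** Put $\delta=\mu-\mu_0$. The log likelihood ratio of the labels is a sum of $2N$ independent terms of size $O(N^{-1/2})$. By Taylor expansion, its mean is $-\delta^2/2$ under the null and $\delta^2/2$ under the alternative, and its variance is $\delta^2$, all up to $O(N^{-1/2})$.

Let $F(x)=\Phi\{\delta+\Phi^{-1}(x)\}$. By (4) and the Neyman–Pearson lemma, a test of the labels with size $x$ has power at most
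$$
F\{\min(1,x+CN^{-1/2})\}+CN^{-1/2}.\tag{16}
$$
Differentiation gives $F''\le-\delta\sqrt{2\pi}\,e^{-\delta^2}$. Thus, whenever $\alpha+y\in[0,1]$,
$$
F(\alpha+y)\le F(\alpha)+F'(\alpha)y-cy^2.\tag{17}
$$

**Combining the two parts.** Take a valid test. Let $x$ be its null rejection probability given the lists, and put $y=\min(1,x+CN^{-1/2})-\alpha$. Then $|y|\le1$ and $E_{G_0}y\le CN^{-1/2}+o(\rho)$.

From $dG_1-dG_0=2\sqrt{dG_1}\,(\sqrt{dG_1}-\sqrt{dG_0})-(\sqrt{dG_1}-\sqrt{dG_0})^2$, we get
$$
E_{G_1}y\le E_{G_0}y+2D\,(E_{G_1}y^2)^{1/2}+D^2.
$$
Average (16) over $G_1$ and use (17). The negative quadratic term absorbs the term linear in $D$, at a cost of $CD^2$. By (15), the average power is at most
$$
\Phi(\mu-\mu_0-z)+C\epsilon^2\rho+CN^{-1/2}+o(\rho).
$$
Comparison with (14) shows that the loss is at least $(c\epsilon-C\epsilon^2)\rho-CN^{-1/2}-o(\rho)$ for some $\theta$. Choose $\epsilon$ small. ∎

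### C.2 Monotone Links with Hidden Jumps

Let $k=\lceil n^{1/3}\rceil$ and $K=\lceil n^{1/4}\rceil$. Divide $[0,1]$ into $k$ equal blocks, and each block into $K$ equal cells. Let $v$ be the standardized block index. Give each $\theta_J$ the prior $\pi_j\propto\min(j,K-j)$ on $\{0,\dots,K\}$. Then
$$
\pi_0=\pi_K=0,\qquad\pi_j\le C/K,\qquad|\pi_j-\pi_{j-1}|\le C/K^2.
$$

On the $i$th block, let $m_\theta=1/4+(i-1)/(2k)$ on the first $\theta_J$ cells, and $m_\theta=1/4+i/(2k)$ on the rest. This link is nondecreasing. Let $e_j$ be the indicator of the $j$th cell, scaled to have unit norm. On this block set
$$
\psi_\theta=K^{-1/2}(e_{\theta_J}-e_{\theta_J+1}).
$$
Then $\sup|\psi_\theta|=\sqrt k$ and $\int_J\psi_\theta^2=2/K$. The blocks contribute equally to
$$
\int m_\theta\psi_\theta=-\frac1{2K\sqrt k}\asymp-n^{-5/12}.
$$
Thus (L1) and (L2) hold with $\rho=n^{-5/12}$.

The link is within $1/(2k)$ of an increasing affine function of $v$, and $2\operatorname{var}(m_\theta)\to1/24>1/25$. Hence $\operatorname{corr}(m_\theta,v)=1-O(n^{-2/3})$, which gives (L3).

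For (L4), fix a block and write $n'=\lceil2n/k\rceil\le3k^2$. Let $L_j$ be the density of $X_J$ when $\theta_J=j$. We first show that, uniformly in $i$ and $j$,
$$
\int\frac{L_j^2}{L_i}\le C,\qquad\int\frac{(L_j-L_{j-1})^2}{L_i}\le\frac CK.\tag{18}
$$
Let $1+r_j$ be the likelihood ratio of a single pair under $j$ against $i$. Let $\|\cdot\|_i$ be the $L^2$ norm under $i$. The links take values in $[1/4,3/4]$ and differ by at most $1/(2k)$, and consecutive links differ on only one cell. Therefore
$$
\|r_j\|_i^2\le C/k^2,\qquad\|r_j-r_{j-1}\|_i^2\le C/(k^2K).
$$
The first integral in (18) equals $(1+\|r_j\|_i^2)^{n'}\le C$. Since the $r_j$ are centered, expanding the products shows that the second equals
$$
\sum_{t\ge1}\binom{n'}t\|r_j^{\otimes t}-r_{j-1}^{\otimes t}\|_i^2\le\sum_{t\ge1}\frac{(n')^t}{t!}\,t^2\Big(\frac C{k^2}\Big)^{t-1}\frac C{k^2K}\le\frac CK.
$$

The posterior is $\hat\pi_j=\pi_jL_j/\bar L$, where $\bar L=\sum_i\pi_iL_i$ is the marginal density. Jensen's inequality gives $1/\bar L\le\sum_i\pi_i/L_i$. Also,
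$$
\pi_jL_j-\pi_{j-1}L_{j-1}=\pi_j(L_j-L_{j-1})+(\pi_j-\pi_{j-1})L_{j-1}.
$$
Combining these facts with (18) yields
$$
E\sum_j\hat\pi_j^2\le\frac CK,\qquad E\sum_{j=1}^K(\hat\pi_j-\hat\pi_{j-1})^2\le\frac C{K^2}.
$$

On the block, $E(\psi_\theta\mid X_J)=K^{-1/2}\sum_j(\hat\pi_j-\hat\pi_{j-1})e_j$, so $E\Gamma_J\le CK^{-3}$. Moreover, $|\Gamma_J|\le2/K$, and $\Gamma_J=0$ unless $|\theta_J-\theta_J'|\le1$. Hence
$$
E\Gamma_J^2\le12K^{-2}E\sum_j\hat\pi_j^2\le CK^{-3}.
$$
Summing over blocks gives $CkK^{-3}\le Cn^{-5/12}$, which is (L4).

Since $N^{-1/2}=o(n^{-5/12})$, Lemma C.1 proves the lower bound in Theorem 2. The upper bound follows from Theorem 1. ∎

## D Proof of Theorem 3

Let $\rho=n^{-(4\beta-d)/(4\beta+2d)}$ and $k=\lceil n^{3/(4\beta+2d)}\rceil^d$. Then
$$
k/n\asymp\rho,\qquad k^{-2\beta/d}\asymp\rho\,n^{-1/2},\qquad n^{-1/2}\le\rho.\tag{19}
$$
The assumptions on $N$ give $\varepsilon_N=O(\rho)$ and $N^{-1/2}=o(\rho)$.

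**Upper bound.** Divide $[0,1]^d$ into $k$ equal cubes. Let $\Pi_j$ project onto piecewise polynomials of degree at most $r=\lceil\beta\rceil-1$ on the $j$th dyadic refinement. Taylor's theorem gives $\|m-\Pi_jm\|\le Ck^{-\beta/d}2^{-j\beta}$. With $H$ as in Lemma B.1, put $Q=n^{-1/2}H$ and $b=\rho$. Then $\kappa\le C\rho$.

Let $\mathcal E$ be the event that
$$
\frac{\|\varphi\|^2}{2M}\le\frac1n\sum_{i=1}^n\varphi(S_i)^2\le2M\|\varphi\|^2\qquad\text{whenever }\varphi=\Pi_0\varphi.
$$
In an orthonormal basis, each cube has a Gram matrix of fixed size. Its entries are averages of variables whose size and variance are $O(k)$. Bernstein's inequality gives $P(\mathcal E^c)\le Cke^{-cn/k}\le C/n$.

On $\mathcal E$, let $\hat g$ be the least squares fit in the range of $\Pi_0$. Otherwise let $\hat g=0$.

On $\mathcal E$, responses bounded by $B$ on a cube produce a fitted polynomial with squared $L^2$ norm at most $4M^2B^2/k$. Its supremum is therefore at most $CB$, and in particular $|\hat g|\le C$. Let $\bar g$ be the mean of $\hat g$ given the markers. Applying the same bound to $m$ minus its Taylor polynomial gives $\|\bar g-m\|\le Ck^{-\beta/d}$. The fitted coefficients have conditional covariance at most $C/n$ times the identity. Thus $E\|\hat g-m\|^2\le C\rho$, and (B1) holds.

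For (B2), take $\mathscr D_1$ empty and $\tau=b+V$. On $\mathcal E$, Lemma B.1 and (19) give
$$
|\langle\bar g-m,h\rangle|\le C\sqrt{bV}\le C\tau.
$$
The conditional variance of $\langle\hat g,h\rangle$ is at most $C\|\Pi_0h\|^2/n\le CbV\le C\tau^2$. On $\mathcal E^c$, Lemma B.1 applied to $\Pi_0m$ gives
$$
|\langle m,h\rangle|\le\|\Pi_0h\|+C\tau\le C\sqrt n\,\tau.
$$
So $W=|\langle\hat g-m,h\rangle|/\tau$ has bounded second moment, and Lemma A.2 applies.

**Lower bound.** Take as blocks $k$ equal cubes tiling $[0,1/2]^d$. Let $v$ be a fixed smooth function supported in $\{s_1>1/2\}$, with mean zero and norm one. Let $\varphi_J$ be a copy, fitted to the interior of $J$, of a fixed smooth bump with integral zero and supremum norm one. For independent uniform signs $\theta_J$, set
$$
m_\theta=\frac12+c_1v+c_2k^{-\beta/d}\sum_J\theta_J\varphi_J,\qquad\psi_\theta=-n^{-1/4}\sum_J\theta_J\frac{\varphi_J}{\|\varphi_J\|}.
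$$
For small constants $c_1,c_2>0$, these links belong to $\mathcal H(\beta,L)$ and take values in $[1/4,3/4]$. By (19),
$$
\int m_\theta\psi_\theta\asymp-k^{1/2-\beta/d}n^{-1/4}\asymp-\rho,\qquad\sup|\psi_\theta|\le Cn^{1/4},
$$
and $1-\operatorname{corr}(m_\theta,v)\le Ck^{-2\beta/d}=o(\rho)$. Thus (L1)–(L3) hold when $\sigma_0<\sqrt2c_1$.

Finally, $\Gamma_J=n^{-1/2}\theta_J\theta_J'$. If $L_+$ and $L_-$ are the two densities of $X_J$, then
$$
E\theta_J\theta_J'=\int\frac{(L_+-L_-)^2}{2(L_++L_-)}\le\int\big(\sqrt{L_+}-\sqrt{L_-}\big)^2\le C\,\frac nk\,k^{-2\beta/d}\le Cn^{-1/2}.
$$
Hence $\sum_JE(\Gamma_J+\Gamma_J^2)\le Ck/n\le C\rho$, and Lemma C.1 applies. ∎

## E Proofs of the Propositions

**Proof of Proposition 1.** Take $p=1$, binary outcomes, equality in (C2), and the links $m_x(s)=1/4+s^x/2$ for $x\in[1,2]$. The corresponding Phase 2 laws are mutually absolutely continuous. The events that $\hat g$ is a nonconstant member of $\operatorname{span}(1,m_x)$ are disjoint for different $x$. For some $x$, this event therefore has probability zero under all these laws. Fix that link.

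Choose functions $e_1,e_2,\dots$, bounded by one, whose span is dense in $\{1,m_x\}^\perp$. For small $y>0$, let $\delta_y=\sum_jy^je_j$. Almost surely on the event that $\hat g$ is nonconstant, $\langle\hat g,\delta_y\rangle$ is a nonzero power series in $y$. By Fubini's theorem, there is a fixed small $y$ at which it is almost surely nonzero on that event.

Both configurations $f_0=1$, $f_1=1\pm\delta_y$ have $\Delta=0$. For one of them, $P(\Delta_{\hat g}>0)\ge P(\hat g\text{ nonconstant})/2$. Whenever $\Delta_{\hat g}>0$, the conditional rejection probability tends to one. ∎

**Proof of Proposition 2.** Fix a small $\eta>0$, and let $G=\{s:|\sum_is_i-d/2|\le\eta\}$. On this slab, $m$ ranges between $m_\pm=1/2\pm\eta/(2d)$.

Divide $[0,1]^d$ into $K^d$ equal cubes, and call the sum of a cube's integer coordinates its level. Points in distinct cubes of the same level are incomparable in the coordinatewise order. For large $K$, at least $\eta K$ levels lie entirely in $G$. Each contains $k=\lfloor cK^{d-1}\rfloor$ disjoint pairs of cubes, which we fix.

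Choose one such level uniformly at random, and mark one cube in each of its pairs by a fair coin. Let $m'=m$ outside $G$. Inside $G$, let $m'=m_+$ on the marked cubes and on all higher levels, and $m'=m_-$ elsewhere. Then $m'\in\mathcal M$.

Define $a>0$ by $ka^4=\sqrt{\log K}$. Let $\psi$ equal $-aK^{d/2}$ on marked cubes, $aK^{d/2}$ on their partners, and zero elsewhere. Then $\int\psi=0$, and as $K\to\infty$,
$$
\int m'\psi=-\frac\eta d\,kaK^{-d/2}\le-c\eta K^{(d-3)/4}(\log K)^{1/8}\longrightarrow-\infty.
$$
For large $K$, and then large $N$, the configuration $(m',f_0,f_1+\psi/\sqrt N)$ satisfies (C1) and has $\Delta_{m'}<0$.

For two independent draws $\psi$ and $\psi'$, the integral $\int\psi\psi'/f_1$ vanishes unless their levels agree. When they agree, it is a sum of $k$ independent symmetric terms bounded by $4a^2$, since $f_1\ge1/2$ for large $N$. The chi-square divergence of the mixed treated-arm law from $f_1^{\otimes N}$ is therefore at most
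$$
E\exp\Big(\int\psi\psi'/f_1\Big)-1\le\frac{\exp(8\sqrt{\log K})}{\eta K}=:\chi_K.
$$
Replacing $m'$ by $m$ changes the Phase 2 law by at most $n\eta$ in total variation. Hence $\limsup_NE\phi_N\le\alpha+n\eta+\sqrt{\chi_K}$. Let $K\to\infty$ and then $\eta\to0$. ∎
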